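# THE SHRINKING PROJECTION METHOD WITH ALLOWABLE RANGES WITHOUT FRÉCHET DIFFERENTIABILITY: A SELECTION RULE AND A COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ibaraki and Kajiba proved that the shrinking projection method with allowable ranges converges for resolvents of type (Q) with parameters bounded away from zero. Their space is reflexive and strictly convex, with the Kadec–Klee property and a Fréchet differentiable norm. We show that the last assumption cannot be weakened to smoothness, even if the points in the allowable ranges are chosen as well as possible. For each such parameter sequence we construct a smooth, strictly convex Kadec–Klee norm on $\ell^2$, a convex function and an anchor such that every run started near the anchor converges to the same non-minimizer. The norm is arbitrarily close to the usual one and is Fréchet differentiable off one line. For bounded parameters the function can be a quartic polynomial in two coordinates. We also construct a space in which exact projections fail for some operator, while one rule for choosing points in the allowable ranges succeeds for every maximal monotone operator with a zero.

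**KEYWORDS:** Shrinking projection method, allowable range, maximal monotone operator, resolvent, renorming

**AMS Subject Classification:** 47H05, 47J25, 46B03.

## 1. Introduction

The shrinking projection method goes back to Takahashi, Takeuchi and Kubota [9] in 2008. It projects a given point $x_0$, the anchor, onto decreasing convex sets that contain all solutions. Kimura and Takahashi [6] developed it in Banach spaces in 2009. In 2019, Takeuchi [10] observed that the mapping need not be evaluated at the projection itself: any point of a certain set, the allowable range, will do. In 2025, Ibaraki and Kajiba [5] applied this idea to zeros of maximal monotone operators; see [4] for a fixed point version.

We say that a real Banach space $E$ *satisfies* (K) if it is reflexive, smooth and strictly convex and has the Kadec–Klee property. Let $J$ be its duality mapping, let $A\subset E\times E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$, and let $Q_r=(J+rA)^{-1}J$ be the resolvent of type (Q). Given $x_0,u_1\in E$ and $\{r_n\}\subset\,]0,\infty[$, put $C_1=E$, $x_1=x_0$ and

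$$
\begin{aligned}
y_n&=Q_{r_n}u_n,\\
C_{n+1}&=\{w\in C_n:\langle y_n-w,Ju_n-Jy_n\rangle\ge0\},\\
x_{n+1}&=P_{C_{n+1}}x_0,\\
D_{n+1}&=\{w\in C_n:\|x_0-w\|\le\|x_0-x_{n+1}\|,\ w\ne u_n\},\\
u_{n+1}&\in D_{n+1}.
\end{aligned}
$$

Here $P_C$ is the metric projection and $D_{n+1}$ is the allowable range. A *run* is any sequence of such choices, continued unless some $D_{n+1}$ is empty. The *exact run* is $u_n=x_n$. A run *succeeds* if it either stops at a zero $u_n$ of $A$, or is infinite and $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_{A^{-1}0}x_0$.

**Theorem 1.1** ([5, Theorem 4.3]). *If $E$ satisfies (K), its norm is Fréchet differentiable and $\liminf_n r_n>0$, then every run succeeds.*

For resolvents of type (P), condition (K) alone suffices [5, Theorem 3.3]. This raises two questions. Is Fréchet differentiability needed in Theorem 1.1? If so, can a careful choice of $u_{n+1}$ make up for its absence?

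Our main result, Theorem 5.4, shows that it cannot be dispensed with even at a single pair of antipodal unit vectors. In our example *every* run with $u_1$ near $x_0$ converges to a point which is not a zero. On the other hand, the choice can matter. Theorem 3.3 gives a selection rule which succeeds whenever $E$ satisfies (K) and has no "flat path". Theorem 4.3 gives such a space in which an exact run fails. Thus allowable ranges, which were introduced to tolerate errors, can solve a problem that exact projections do not.

The closest geometric work is that of De Bernardi and Somaglia [3], who constructed norms satisfying (K) which are not locally uniformly convex. From them we borrow the use of a compact convex set with dense span and of a weakly continuous perturbation giving strict convexity. For earlier work on Gâteaux but not Fréchet differentiable convex functions, see [1]. These papers do not concern iterations. Moreover, by Theorem 4.3, a failure of local uniform convexity is not enough to defeat every choice.

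## 2. Preliminaries

Throughout, $E$ satisfies (K), $A$ is maximal monotone with a zero, and $\inf_n r_n>0$. We write $a_+=\max\{a,0\}$. The mapping $J$ is strictly monotone and norm-to-weak continuous. It is norm-to-norm continuous wherever the norm is Fréchet differentiable; see [8].

For $V(y,u)=\|y\|^2-2\langle y,Ju\rangle+\|u\|^2\ge(\|y\|-\|u\|)^2$ we have

$$2\langle y-w,Ju-Jy\rangle=V(w,u)-V(w,y)-V(y,u).\tag{2.1}$$

We also use the standard implication

$$\|y_n\|\to\|u\|\ \text{ and }\ \langle y_n,Ju\rangle\to\|u\|^2\quad\Longrightarrow\quad y_n\to u.\tag{2.2}$$

Indeed, every weak cluster point equals $u$ by strict convexity, and the Kadec–Klee property applies.

**Lemma 2.1** ([5, 10]). *In every run, $A^{-1}0\subset C_n$. If $u_n$ is not a zero, then $x_{n+1}\in D_{n+1}$. In an infinite run, $\{x_n\}$ and $\{u_n\}$ converge strongly to $\bar u=P_{\bigcap_n C_n}x_0$.*

*Proof.* The first and last assertions follow from [5, Lemmas 4.1 and 2.2], which need only (K). If $x_{n+1}\notin D_{n+1}$, then $u_n=x_{n+1}\in C_{n+1}$. Strict monotonicity of $J$ gives $y_n=u_n$, so $u_n$ is a zero. □

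## 3. Approximation theorem with a selection rule

We use the modulus of total convexity of $\|\cdot\|^2$ (see [2]),

$$\nu(w,\varepsilon)=\inf\{V(y,w):\|y-w\|\ge\varepsilon\}.$$

Call a sequence $\{w_n\}$ *flat* if $\nu(w_n,\varepsilon)\to0$ for some $\varepsilon>0$. Call a continuous path $\gamma:[0,1]\to E$ *flat* if $\lim_{s\uparrow1}\nu(\gamma(s),\varepsilon)=0$ for some $\varepsilon>0$. The first two lemmas localize the argument of [5, Lemma 4.2].

**Lemma 3.1.** *An infinite run succeeds if $\{u_n\}$ is not flat.*

*Proof.* Since $\bar u\in C_{n+1}$, (2.1) gives $V(y_n,u_n)\le V(\bar u,u_n)\to0$. As $\{u_n\}$ is not flat, $\liminf_n\|y_n-u_n\|=0$. Along a subsequence, therefore, $y_n\to\bar u$ strongly and $(Ju_n-Jy_n)/r_n\in Ay_n$ tends weakly to $0$. Maximality gives $0\in A\bar u$. Since $A^{-1}0\subset\bigcap_nC_n$, we obtain $\bar u=P_{A^{-1}0}x_0$. □

**Lemma 3.2.** *If a flat sequence converges strongly to $u$, then $u\ne0$, and the norm is neither Fréchet differentiable nor locally uniformly convex at $u/\|u\|$.*

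*Proof.* There are $w_n\to u$ and $y_n$ with $V(y_n,w_n)\to0$ and $\inf_n\|y_n-w_n\|>0$. Then $\|y_n\|\to\|u\|$, so $u\neq0$, and $\langle y_n,Jw_n\rangle\to\|u\|^2$. Fréchet differentiability would give $y_n\to u$ by (2.2). Testing with $Jw_n$ shows that $\|y_n+u\|\to2\|u\|$, so local uniform convexity would also give $y_n\to u$. □

In particular, Theorem 1.1 remains true with local uniform convexity in place of Fréchet differentiability. A suitable choice of points goes further. List $E$ and the sets $\{w:\nu(w,1/i)>1/j\}$, $i,j\in\mathbb N$, as $O_1,O_2,\dots$, each one infinitely often.

**Rule (S).** If $D_{n+1}\ne\emptyset$, take the least index $m$, not used before, such that $O_m\cap D_{n+1}\ne\emptyset$. Choose $u_{n+1}$ in this intersection.

**Theorem 3.3.** *Let $E$ satisfy (K) and have no flat path. For every maximal monotone $A$ with a zero, all $x_0,u_1\in E$ and every $\{r_n\}$ with $\inf_n r_n>0$, each run obeying Rule (S) succeeds.*

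*Proof.* By Lemma 2.1 we may assume that the run is infinite. The polygon through $x_1,x_2,\dots$, completed by $\bar u$, is a continuous path. Fix $i$. Since this path is not flat, some set $O=\{w:\nu(w,1/i)>1/j\}$ meets $[x_n,x_{n+1}]$ for infinitely many $n$. By convexity, $[x_n,x_{n+1}]\subset D_{n+1}\cup\{u_n\}$.

Suppose that $u_n\in O$ only finitely often. Then $O$ meets $D_{n+1}$ for infinitely many $n$, and some index $m$ with $O_m=O$ is never used. At each of these steps the rule uses a new index smaller than $m$, which is impossible.

Hence $\limsup_n\nu(u_n,1/i)>0$ for every $i$, and Lemma 3.1 applies. □

## 4. A space in which exact projections fail but Rule (S) succeeds

**Lemma 4.1.** *Suppose that $E$ contains unit vectors $e,v_1,v_2,\dots$ with $\|e+v_k\|\to2$ and $\langle v_k,Je\rangle\le\beta$ for some $\beta\in\,]0,1[$. Then on $X=E\oplus_2\mathbb R$ there is a maximal monotone operator with a zero for which an exact run with $r_n=1$ converges to a point that is not a zero.*

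*Proof.* For fixed $a,b>0$ and $p=ae+bv_k$, we have $\|p\|\to a+b$ as $k\to\infty$. Hence $\langle v_k,Jp\rangle/\|p\|\to1$, and so

$$V(\|p\|v_k,p)\to0.\tag{4.1}$$

Let $t_n=2^{1-n}$ and $\varepsilon_n=\varepsilon4^{-n}$, where $\varepsilon>0$ is a small absolute constant. We construct

$$p_1=e,\qquad p_{n+1}=e-\varepsilon_n(e-\theta_nw_n),\qquad g_n=J(e-\theta_nw_n)$$

inductively. First choose $\theta_n\in\,]0,1/n]$ so small that, if $n\ge2$, then $\langle w_{n-1},J(e-\theta_nw)\rangle\le\beta+1/n$ for all unit vectors $w$. Then use (4.1) to choose $w_n$ among the $v_k$ with

$$V(\|p_{n+1}\|w_n,p_{n+1})\le t_{n+1}\varepsilon_{n+1}/n.\tag{4.2}$$

Note that $\|p_n\|\le1$ and $\|g_n\|\le2$. Put $x_n=(p_n,t_n)$, $x_0=x_1$ and

$$b_n=J(x_0-x_{n+1})=(\varepsilon_ng_n,1-t_{n+1}),\qquad H_n=\{x\in X:\langle x-x_{n+1},b_n\rangle\le0\}.$$

Then $P_{H_n}x_0=x_{n+1}$. For small $\varepsilon$, the half-space $H_n$ contains $0$ and all $x_m$ with $m>n$, but not $x_n$.

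Let $y_n=(q_n,s_n)$ minimize $V(\cdot,x_n)$ on $H_n$. It lies on the boundary of $H_n$, and $a_n:=Jx_n-Jy_n=c_nb_n$ with $c_n>0$. Since $0\in H_n$, we have $\langle y_n,a_n\rangle\ge0$, whence $\|y_n\|\le\|x_n\|\le2$. The boundary equation and the last coordinate of $a_n=c_nb_n$ now give, with absolute constants,

$$s_n=t_{n+1}+O(\varepsilon_n)>0,\qquad t_n/4\le c_n\le2,\qquad a_n=(0,t_{n+1})+O(\varepsilon_n).$$

For $m>n$ and small $\varepsilon$ it follows that

$$\langle y_n-y_m,a_n-a_m\rangle=(t_{n+1}-t_{m+1})^2+O(\varepsilon_n)>0.$$

Thus the pairs $(y_n,a_n)$ and $(0,0)$ belong to some maximal monotone operator $A_1$.

Next, $Jp_n-Jq_n=c_n\varepsilon_ng_n$, so $\|q_n\|\to1$. By (2.1) and (4.2),

$$\langle q_n-\|p_n\|w_{n-1},g_n\rangle\le 2/(n-1)\qquad(n\ge2).$$

Hence $\limsup_n\langle q_n,g_n\rangle\le\beta$, whereas $\langle e,g_n\rangle\to1$. So no subsequence of $\{q_n\}$ converges strongly to $e$, and (2.2) gives $\limsup_n\langle q_n,Je\rangle<1$. As $s_n>0$, there are $\beta'\in\,]0,1[$ and $M>0$ such that all $y_n$ lie in

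$$Y=\{(p,t):\langle p,Je\rangle-Mt\le\beta'\}.$$

Let $A$ be the sum of $A_1$ and the normal cone operator of $Y$. In a reflexive space, a sum of two maximal monotone operators is maximal if one domain meets the interior of the other [7]. Here $0$ is such a point, so $A$ is maximal monotone.

We have $0\in A0$ and $Q_1x_n=y_n$. Therefore $\{x_n\}$ is the exact run, with $C_{n+1}=H_1\cap\dots\cap H_n$. Its limit $(e,0)$ is outside $Y$, so it is not a zero. □

**Lemma 4.2.** *There is an equivalent norm on $\mathbb R\times\ell^2$ which satisfies (K) and the hypothesis of Lemma 4.1, and has no flat path.*

*Proof.* Identify the space with its dual through the usual inner product, whose norm is $|\cdot|$. Let $e,e_1,e_2,\dots$ be the usual basis, and put $\delta_k=4^{-k}$ for $k\ge0$. Let $\pi$ be the norm whose dual norm is given by

$$\pi^*(\beta,\omega)^2=\max\{\beta^2,\beta^2/4+|\omega|^2\}+\sum_{k\ge1}\delta_k^2\omega_k^2 .$$

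This function is strictly convex, so $\pi$ is smooth. Define

$$N_0^2=\tfrac12(\pi^2+|\cdot|^2),\qquad g_k=(1-\delta_k)e+e_k,\qquad f_k=\tfrac12(g_k+e)\quad(k\ge1).$$

Then $N_0(e)=1$, $|\langle\cdot,e\rangle|\le N_0$, and $f_k\to e$ weakly. For $j\ne k$ and $m=(\delta_j+\delta_k)/2\le1/4$,

$$\pi^*\big((g_j\pm g_k)/2\big)^2\le\max\{(1-m)^2,3/4\}+m^2\le1.$$

Hence $|\langle w,f_j\rangle|+|\langle w,f_k\rangle|\le\pi(w)+|w|\le2N_0(w)$. The open sets $U_k=\{w:|\langle w,f_k\rangle|>N_0(w)\}$ are therefore pairwise disjoint. Let $U_0$ be the complement of their union.

For $k\geq1$ and $a,b\ge0$ put

$$\Xi_k(a,b)=a+(1-\delta_k)(b-a)_+^{1+\delta_k}b^{-\delta_k},\qquad \Xi_k(a,0)=a.$$

This function is convex, positively homogeneous, $C^1$ off the origin and nondecreasing in $b$, and $\partial_a\Xi_k\ge\delta_k^2$. Moreover $a\le\Xi_k\le\max\{a,b\}$, and $\Xi_k\to\max\{a,b\}$ uniformly on bounded sets. Thus $N_k^2=\Xi_k(N_0^2,\langle\cdot,f_k\rangle^2)$ defines a smooth norm, and $N_k^2-\frac12\delta_k^2|\cdot|^2$ is convex for every $k\ge0$. The equivalent norm $\|\cdot\|=\sup_kN_k$ equals $N_k$ on $U_k$ for every $k\ge0$.

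Smoothness needs checking only at $w\in U_0\setminus\{0\}$. Fix $w'$ and $\varepsilon>0$. It suffices to show that $N_k\le N_0+\varepsilon|\lambda|$ at $w+\lambda w'$ for small $|\lambda|$, uniformly in $k$. This holds for each fixed $k$, since $N_k-N_0$ is Gâteaux differentiable at $w$ and attains its minimum $0$ there. For large $k$ we use $N_k\le\max\{N_0,|\langle\cdot,f_k\rangle|\}$. The claim is then clear if $|\langle w,e\rangle|<N_0(w)$. Otherwise we may assume $\langle w,e\rangle=N_0(w)\ge\langle w,f_k\rangle$, and the claim follows from

$$0<\langle w+\lambda w',f_k\rangle\le\langle w+\lambda w',e\rangle+|\lambda|\,|\langle w',f_k-e\rangle|.$$

At $w\in U_k$ the functions $\|\cdot\|^2\ge N_k^2$ have the same value, and hence the same derivative. Consequently

$$V(y,w)\ge\tfrac12\delta_k^2|y-w|^2\qquad(w\in U_k,\ k\ge0).\tag{4.3}$$

This implies strict convexity and the Kadec–Klee property. A path either meets $U_0$ at times arbitrarily close to and less than $1$, or by connectedness stays in one $U_k$ on some interval $[s_0,1[$. In both cases (4.3) shows that it is not flat.

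Finally, $\|e\|=1$ and $Je=e$. For $v_k'=0.95e+0.1e_k$ we have

$$\pi(v_k')\le\max_{0\le\beta\le1}\big(0.95\beta+0.1\sqrt{1-\beta^2/4}\big)<1.04.$$

Hence $N_0(v_k')<1$. Also $|\langle v_k',f_j\rangle|\le1$ for all $j$, so $\|v_k'\|\le1$. Since $\langle e+v_k',f_k\rangle\to2$, we get $\|e+v_k'\|\to2$ and $\|v'_k\|\to1$. The vectors $v_k'/\|v_k'\|$ with $k$ large are as required. □

**Theorem 4.3.** *There is a space $X$ isomorphic to $\ell^2$, satisfying (K) but not locally uniformly convex, with the following properties.*

(i) *For every maximal monotone operator with a zero, all $x_0,u_1$ and every $\{r_n\}$ with $\inf_nr_n>0$, each run obeying Rule (S) succeeds.*

(ii) *For some such operator and some $x_0$, the exact run with $r_n=1$ converges to a point that is not a zero.*

*Proof.* Let $E$ be the space of Lemma 4.2 and let $X=E\oplus_2\mathbb R$. Then $X$ satisfies (K), and the vectors $e,v_k$ show that it is not locally uniformly convex. Since $\nu_X((p,t),2\varepsilon)\ge\min\{\nu_E(p,\varepsilon),\varepsilon^2\}$, it has no flat path. Apply Theorem 3.3 and Lemma 4.1. □

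## 5. A space in which every choice fails

We now build a norm with a straight flat path, and a function which keeps all allowable ranges in a thin tube around that path. On the tube, the resolvent moves a fixed distance towards the minimizers, but along a direction in which $J$ hardly changes. The half-spaces defining $C_n$ then fail to record this move.

Let $H=\mathbb R\times\ell^2\times\mathbb R$, with its usual inner product and norm $|\cdot|$, be identified with its dual. Write $w=(\alpha,z,t)$, or $\alpha(w)$ and $t(w)$ for the outer coordinates. Put $e=(1,0,0)$ and $v=(0,0,1)$, and regard $\ell^2$ as a subspace of $H$.

Fix $\delta\in\,]0,1/10]$ and put $\eta=\delta/8$. By a *gauge* we mean a convex, strictly increasing $C^1$ function $\Theta$ on $[0,\infty[$ with $0\le\Theta(s)\le s$. Given a gauge, define

$$
\begin{gathered}
\xi=\big(1/(2j)\big)_{j\ge1},\qquad W=\{z\in\ell^2:|z_j|\le2^{-j}\text{ for all }j\},\qquad Sw=z+t\xi,\\
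d(w)=\operatorname{dist}(Sw,W),\qquad q(w)=t^2+\sum_j4^{-j}z_j^2,\qquad G=\sqrt{d^2+\Theta(q)^2},\\
\Psi=|\alpha|+\eta G,\qquad\Phi_1=(\Psi-1+\delta)_+,\qquad\Phi_2=(|\cdot|-1-\delta)_+,\qquad \Phi=\Phi_1^2+\Phi_2^2 .
\end{gathered}
$$

Here the distance is taken in $|\cdot|$, and $|\xi|<1$. The functions $G,\Psi,\Phi_1,\Phi_2$ are even, continuous and convex, and vanish at $0$. Also $\eta G\le\delta$ when $|w|\le2$. The set $B=\{\Phi\le\delta^2\}$ satisfies

$$\{\Psi\le1,\ |w|\le1+\delta\}\subset B\subset\{\Psi\le1,\ |w|\le1+2\delta\}.\tag{5.1}$$

Let $N$ be its Minkowski functional, and set

$$\|w\|^2=N(w)^2+\eta t^2 .$$

**Lemma 5.1.** *Both $N$ and $\|\cdot\|$ satisfy (K) and are Fréchet differentiable off $\mathbb Re$. Moreover $(1+2\delta)^{-1}|w|\le\|w\|\le(1+2\delta)|w|$ and*

$$\|w\|^2\ge\|v\|^2\big(t^2+\tfrac14|w-tv|^2\big).\tag{5.2}$$

*Proof.* By (5.1), $|w|/(1+2\delta)\le N(w)\le|w|/(1-\delta)$, which gives the two-sided bound. We have $N(e)=1$ and $N(v)=1/(1+2\delta)$. Thus $\|w\|^2\ge t^2\|v\|^2+(1+2\delta)^{-2}|w-tv|^2$, and (5.2) follows. It suffices to prove the other assertions for $N$.

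*Differentiability.* The function $G^2$ is Fréchet differentiable, and positive off $\mathbb Re$. Dominated convergence gives

$$\lambda^{-2}d(\lambda w)^2=\sum_j\big(|(Sw)_j|-2^{-j}/|\lambda|\big)_+^2\to0\qquad(\lambda\to0).$$

Since $G$ is invariant under translation by $\mathbb Re$, it has Gâteaux derivative $0$ on that line. Near points of $\partial B$ with $\alpha=0$, the function $\Phi_1$ vanishes. Hence $\Phi$ is Gâteaux differentiable on $\partial B$, and Fréchet differentiable on $\partial B\setminus\{\pm e\}$.

For $p\in\partial B$ we have $H=\mathbb Rp\oplus\ker\Phi'(p)$, and convexity gives $1\le N(p+k)\le\Phi(p+k)/\delta^2$ for $k\in\ker\Phi'(p)$. By homogeneity, $N$ inherits the differentiability of $\Phi$ at $p$.

*Strict convexity.* On a nondegenerate segment in $\partial B$, both $\Phi_1$ and $\Phi_2$ must be constant. Strict convexity of $|\cdot|$ forces $\Phi_2=0$, so $\Psi=1$ on the segment. If the segment is not parallel to $e$, then $q$ is strictly convex on it. So are $\Theta(q)$, $G$ and $\Psi$, a contradiction. If it is parallel to $e$, then $G$ is constant on it and $|\alpha|$ is not, again a contradiction.

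*The Kadec–Klee property.* Let $w_k\to w$ weakly, with all points in $\partial B$. Weak lower semicontinuity gives $\Phi_i(w_k)\to\Phi_i(w)$ for $i=1,2$. If $\Phi_2(w)>0$, then $|w_k|\to|w|$ and we are done. Otherwise $\Psi(w_k)\to\Psi(w)$. Since $\alpha$ and $q$ are weakly sequentially continuous, $d(w_k)\to d(w)$.

The Euclidean projection $P$ onto the compact set $W$ acts coordinatewise, so $PSw_k\to PSw$ strongly. The residuals $Sw_k-PSw_k$ converge weakly to $Sw-PSw$, and their norms converge to its norm. Hence $Sw_k\to Sw$ and $w_k\to w$ strongly. □

Let $\varphi:\mathbb R\to\mathbb R$ have a continuous, odd and strictly increasing derivative. On $(H,\|\cdot\|)$ consider

$$F(w)=(\alpha-1+\eta^2)^2+\varphi(t),\qquad A=\partial F.$$

The zeros of $A$ are the points with $\alpha=1-\eta^2$ and $t=0$. In the next two lemmas, "small" means smaller than a positive number depending only on $\delta$.

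**Lemma 5.2.** *Let $u=e+tv+w$, where $t>0$ is small, $w\perp v$ and $|w|\le t^{6/5}$. Let $r>0$, $y=Q_ru$, $s=t(y)$ and $\kappa=2r(\alpha(y)-1+\eta^2)$. Let $a\in\,]0,t[$ solve $r\varphi'(a)=\eta(t-a)$. Then*

$$Ju-Jy=\kappa e+r\varphi'(s)v\qquad\text{and}\qquad|\kappa|+(s-a)^2\le\frac{12\,\Theta(t)}{\eta^2t^2}.$$

*Proof.* The equality is the resolvent equation. Put $\lambda=N(u)$ and $p=u/\lambda$. Then

$$|\lambda-1|\le3t,\qquad|p-e|\le10t,\qquad|Sp|\le4t,\qquad\sqrt{q(p)}\le4t.$$

Let $j$ be the least integer with $2^{-j}\le t^2$. As $j=O(\log(1/t))$, we have $(Su)_j\ge t/(2j)-t^{6/5}\ge4t^2$. Hence $d(p)\ge t^2$.

Let $\omega=(Sp-PSp)/d(p)$, with $P$ as above. Then $|\omega|=1$, and $\omega_i\ne0$ only if $2^{-i}<4t$. Thus $\sqrt{q(\omega)}\le4t$. Consider the points

$$p'=p+\theta(\omega-\eta e)+\tau(v-\xi),\qquad-t^2\le\theta\le2\eta,\quad|\tau|\le2t.\tag{5.3}$$

They satisfy $|p'-e|\le14t+4\eta\le\delta$ and $q(p')\le(12t)^2\le t$. Since $Sp'=Sp+\theta\omega$ and $\theta\ge-d(p)$, we have $d(p')\le d(p)+\theta$. Therefore

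$$\Psi(p')\le\alpha(p)-\eta\theta+\eta\big(d(p)+\theta+\Theta(t)\big)\le1+\Theta(t).$$

By (5.1) and convexity, $N(p')\le1+\Theta(t)$.

Let $J_N$ and $V_N$ refer to the norm $N$. If $\theta\ge0$, then $p-t^2(p'-p)$ is also of the form (5.3). Testing it with $J_Np$ gives $\langle p'-p,J_Np\rangle\ge-\Theta(t)/t^2$. Hence $y'=\lambda p'$ satisfies

$$V_N(y',u)\le\lambda^2\big(2\Theta(t)+\Theta(t)^2+2\Theta(t)/t^2\big)\le12\,\Theta(t)/t^2.$$

Choose $\tau=(a-t)/\lambda$, so that $t(y')=a$. If $\kappa\ge0$, choose $\theta=2\eta$, which gives $\alpha(y')\le1-\frac32\eta^2$. If $\kappa<0$, choose $\theta=0$, which gives $\alpha(y')\ge1-\frac12\eta^2$. In both cases $\kappa(\alpha(y)-\alpha(y'))\ge\frac12\eta^2|\kappa|$.

The resolvent equation says that $J_Nu-J_Ny=\kappa e+\chi(s)v$, where $\chi(s)=r\varphi'(s)-\eta(t-s)$. Since $\chi(a)=0$, we have $\chi(s)(s-a)\ge\eta(s-a)^2$. Now (2.1) for $N$ yields

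$$\tfrac12\eta^2|\kappa|+\eta(s-a)^2\le\langle y-y',J_Nu-J_Ny\rangle\le6\,\Theta(t)/t^2.\qquad\square$$

**Lemma 5.3.** *Let $L>0$ be small, let $\varphi'(L)\le1$, and let $r_n\ge r_*>0$ for all $n$. Assume the following.*

(a) *For $c\in\,]0,L]$ and $n\in\mathbb N$, if $r_j\varphi'(c)\le1$ for all $j<n$, then $r_n\varphi'(c-c^{5/2})\le\eta c^{5/2}$.*

(b) *$\Theta(t)\le t^9\min\{1,r_*\varphi'(t/4)\}$ for $t\in\,]0,2L]$.*

*Then every run with $x_0=e+Lv$ and $|u_1-x_0|\le L^3$ is infinite, and $\{x_n\}$ and $\{u_n\}$ converge strongly to $e$.*

*Proof.* Write $u_n=e+t_nv+w_n$ with $w_n\perp v$. Let $a_n,s_n,\kappa_n$ be the numbers of Lemma 5.2 for $u_n$ and $r_n$. Put $c_1=L$ and $c_{n+1}=\min\{c_n,a_n\}$. We show by induction that $c_n>0$ and

$$c_n-c_n^3\le t_n\le c_n+c_n^2,\qquad|w_n|\le t_n^{6/5}.\tag{5.4}$$

This is clear for $n=1$. Assume it for all indices up to $n$, and put $c=c_n$.

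*Step 1: the level drops slowly.* For $j<n$ we have $r_j\varphi'(c)\le r_j\varphi'(a_j)=\eta(t_j-a_j)\le1$. If $a_n<c-c^{5/2}$, then (a) gives $t_n-a_n\le c^{5/2}$. In either case,

$$a_n\ge c-2c^{5/2}\ge t_n/2.\tag{5.5}$$

*Step 2: the half-spaces are almost orthogonal to $v$.* By Lemma 5.2 and (b), $|s_n-a_n|\le4\eta^{-1}t_n^{7/2}$, so $s_n\ge t_n/4$. The same estimates then give

$$\frac{|\kappa_n|}{r_n\varphi'(s_n)}\le12\eta^{-2}t_n^7,\qquad|\alpha(y_n)-1+\eta^2|=\frac{|\kappa_n|}{2r_n}\le1.$$

The half-space added at step $n$ is

$$H_n=\Big\{x:\ t(x)\le s_n+\frac{\kappa_n}{r_n\varphi'(s_n)}\big(\alpha(y_n)-\alpha(x)\big)\Big\}.$$

For $|\alpha(x)|\le2$, the right-hand side differs from $a_n$ by at most $(t_n/2)^3\le a_n^3$. The same holds at the earlier steps. Thus, for $j\le n$ and $|\alpha(x)|\le2$,

$$t(x)\le a_j-a_j^3\ \Longrightarrow\ x\in H_j\ \Longrightarrow\ t(x)\le a_j+a_j^3.\tag{5.6}$$

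*Step 3: the whole allowable range stays in the tube.* Put $b=c_{n+1}-c_{n+1}^3$. By (5.5), $b\ge c-3c^{5/2}$. Since $s-s^3$ increases on $[0,2L]$, (5.6) gives $e+bv\in C_{n+1}$. Hence $\|x_0-x_{n+1}\|\le(L-b)\|v\|$.

Let $e+tv+w$, with $w\perp v$, be any point of $D_{n+1}$. By (5.2),

$$(L-t)^2+\tfrac14|w|^2\le(L-b)^2.\tag{5.7}$$

In particular, $t\ge b$ and $|w|\le2L$. If $c<L$, then $c=a_j$ for some $j<n$, and (5.6) gives $t\le c+c^3$. If $c=L$, then (5.7) gives $t\le2L-b$. In both cases $t\le c+3c^{5/2}$. Using (5.7) again,

$$|w|^2\le8L(t-b)\le48Lc^{5/2}\le c^{5/2}.$$

Both $t$ and $c_{n+1}$ are within $3c^{5/2}$ of $c$. As $c\le L$ is small, we obtain $t\le c_{n+1}+c_{n+1}^2$ and $|w|\le c^{5/4}\le t^{6/5}$. This proves (5.4) for $n+1$, whichever point is chosen.

*Step 4: the limit.* Since $t_n>0$, no $u_n$ is a zero. By Lemma 2.1 the run is infinite and converges to some $\bar u$. We have $\alpha(\bar u)\ge1-2L>1-\eta^2$, so $\bar u$ is not a zero. By Lemmas 3.1, 3.2 and 5.1, $\bar u\in\mathbb Re$. Hence $t_n\to0$, and (5.4) gives $\bar u=e$. □

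**Theorem 5.4.** *Let $\varepsilon>0$ and let $\{r_n\}\subset\,]0,\infty[$ satisfy $\liminf_nr_n>0$. There exist a norm $\|\cdot\|$ on $H$, a $C^1$ convex function $F$ of two coordinates which attains its minimum, and a point $x_0$ with a neighborhood $U$, such that the following hold.*

(i) *The norm satisfies (K), is Fréchet differentiable off the line $\mathbb Re$, and $(1+\varepsilon)^{-1}|w|\le\|w\|\le(1+\varepsilon)|w|$ for all $w$.*

(ii) *For $A=\partial F$, every run with anchor $x_0$ and $u_1\in U$, including the exact run, is infinite and converges strongly to $e$. The point $e$ does not minimize $F$.*

*Proof.* Take $\delta\le\min\{\varepsilon/2,1/10\}$, a small $L$, and $r_*=\inf_nr_n$. By Lemmas 5.1 and 5.3, it suffices to find suitable $\varphi$ and $\Theta$. For $x>0$ put

$$\Gamma(x)=\sup\{r_n:\ r_j\le x\text{ for all }j<n\}.$$

This number is finite, because either all $r_n$ are at most $x$ or only finitely many $n$ qualify. Define sequences decreasing to $0$ by

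$$
\begin{gathered}
b_0=L,\qquad b_{k+1}=b_k-\tfrac12b_k^{5/2},\\
g_0=1,\qquad g_1=\tfrac12,\qquad g_{k+2}=\min\Big\{\frac{g_{k+1}}2,\ \frac{\eta\, b_{k+1}^{5/2}}{\Gamma(1/g_{k+1})}\Big\}.
\end{gathered}
$$

Let $\varphi'$ be odd and affine on each $[b_{k+1},b_k]$, with $\varphi'(b_k)=g_k$ and $\varphi'(t)=t/L$ for $t\ge L$.

Let $b_{k+1}<c\le b_k$. Then $c-c^{5/2}\le b_k-b_k^{5/2}\le b_{k+2}$. If $r_j\varphi'(c)\le1$ for all $j<n$, then $r_n\le\Gamma(1/g_{k+1})$. Hence $r_n\varphi'(c-c^{5/2})\le r_ng_{k+2}\le\eta c^{5/2}$, which is (a). Finally,

$$\Theta(t)=\int_0^t\min\{1,\tau^8\}\,\min\{1,r_*\varphi'(\tau/4)\}\,d\tau$$

is a gauge satisfying (b). □

## 6. Examples

In Theorem 5.4 the norm and the function depend on $\{r_n\}$. For bounded parameters both can be fixed in advance.

**Example 6.1.** Take $\Theta(t)=\int_0^t\min\{1,\tau^{12}\}\,d\tau$ and

$$F(\alpha,z,t)=(\alpha-1+\eta^2)^2+t^4 .$$

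Suppose that $0<r_*\le r_n\le r^*$ for all $n$. Condition (a) holds when $4r^*\sqrt L\le\eta$, and (b) holds when $2L\le\min\{1,r_*/16\}$. Hence, for every sufficiently small $L$, depending only on $\delta$, $r_*$ and $r^*$, all runs with $x_0=e+Lv$ and $|u_1-x_0|\le L^3$ converge to $e$. This remains true if each $r_n\in[r_*,r^*]$ is chosen during the computation. Yet $F(e)=\eta^4>0=\min F$. In the same space, the method with resolvents of type (P) does minimize $F$, by [5, Theorem 3.3].

**Remark 6.2.** The example also limits the theorem for resolvents of type (R) [5, Theorem 5.1]. Let $X=(H,\|\cdot\|)$ and $E=X^*$. Then $E$ is reflexive and strictly convex and has a Fréchet differentiable norm. As shown in the proof of that theorem, $J_E$ carries runs of type (R) in $E$ to runs of type (Q) in $X$. So the runs corresponding to those of Theorem 5.4 converge weakly to $J_Xe$, which is not in $(\partial F\circ J_E)^{-1}0$. Thus the Kadec–Klee assumption cannot be removed there, even if one asks only for weak convergence and selects $u_2,u_3,\dots$ at will.

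## 7. Conclusions

Under (K), with parameters bounded away from zero, three different situations occur for resolvents of type (Q). If the norm is Fréchet differentiable or locally uniformly convex, every choice in the allowable ranges succeeds. In the space of Theorem 4.3, exact projections can fail, but Rule (S) always succeeds. In the space of Theorem 5.4, one line without Fréchet differentiability makes every run started near a suitable anchor fail.

Our counterexample uses special anchors. We do not know whether the anchors for which all such runs fail can fill an open set. We also do not know whether the absence of flat paths is necessary for a successful selection rule to exist.
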